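# Pairwise Coefficients Force Elliptical Joint Extremes When the Loadings on Three or More Factors Fill the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elliptical copulas are calibrated from Kendall's tau and the tail dependence coefficient, both of which involve only two assets at a time. We give conditions under which such pairwise quantities determine the joint extremes of any number of assets, without assuming ellipticity. Let $X_v$ be random variables with continuous marginals, indexed by all unit vectors $v\in\mathbb R^r$, $r\ge3$. Suppose that their Kendall's tau is $\frac2\pi\arcsin\langle v,w\rangle$, or that $X_v=\langle v,Y\rangle$ for some random vector $Y$. If the tail dependence coefficient is a Lipschitz function of the angle between $v$ and $w$, smaller than $1/2$ at a right angle, then all multivariate tail copulas exist and are elliptical with one tail index. If instead the pairwise default probabilities at a single level $p<1/2$ are those of an elliptical model, then all $k$-dimensional copulas agree with that model on $[0,p]^k$. We derive approximate versions, without explicit rates, for finite portfolios with sufficiently dense loadings.

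AMS Mathematics Subject Classification: 62H05, 62G32, 60G70, 91G40

Keywords: elliptical copula, Kendall's tau, portfolio credit risk, regular variation, tail dependence

## 1 Introduction

Large losses in a credit portfolio are caused by many simultaneous defaults, but dependence is usually measured for pairs. It is well known that pairs are not enough in general. Embrechts et al. [6] explain why marginals and correlations do not determine a joint distribution, and Frey et al. [7] show the effect on credit losses. Strokorb et al. [16] construct very different max-stable processes with the same tail dependence coefficients. Elliptical copulas close this gap by assumption. For them Kendall's tau gives the correlation (Lindskog et al. [12]), and the tail dependence coefficient then gives the tail index (Hult and Lindskog [8], Schmidt [14]). Kostadinov [11] builds an estimation method on these two formulas. On the evidence of a bivariate simulation ([11], Example 4.2), he suggests that the fitted probabilities of joint extremes remain reliable when the true copula is not elliptical.

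Later work has kept the elliptical assumption. Klüppelberg et al. [9, 10] estimate tail copulas under it, and Derumigny and Fermanian [4] study the identifiability of the generator within the elliptical class. Chicheportiche and Bouchaud [3] use relations between pairwise coefficients as necessary conditions for ellipticity. Outside the elliptical class, McNeil et al. [13] and Embrechts et al. [5] describe which matrices of Kendall's tau and of tail dependence coefficients can occur. We know of no earlier result in which the two formulas are sufficient for elliptical joint extremes.

This leads to the following question. Suppose that an arbitrary distribution has the pairwise coefficients of an elliptical model. Must it have the joint extremes of that model?

For a few assets the answer is no. We show that it is yes for a tail-dependent model with at least three factors, when every direction of factor loadings is present. The formula for tail dependence need not even be assumed. Given the formula for Kendall's tau, suppose only that tail dependence is some Lipschitz function of Kendall's tau, smaller than $1/2$ at zero. Then this function is the one in [8], and every multivariate tail copula is elliptical (Theorem 5.2). In the same setting, the pairwise default probabilities of an elliptical model at one level $p<1/2$ determine the copula on $[0,p]^k$ (Theorem 5.1). We assume no density, no moments and no regular variation.

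Both theorems also hold for the long-short portfolios of any $r\ge3$ assets whose joint law gives no mass to hyperplanes, and there Kendall's tau is not needed. This yields a characterization of elliptical regular variation through pairwise copula coefficients alone (Corollary 5.3).

Section 2 fixes the model. In Section 3 we show that the formula for Kendall's tau forces a linear structure. Section 4 contains the main step, a rigidity result for half-spaces of equal mass. The theorems and three counterexamples are in Section 5. Finite portfolios are treated in Section 6.

## 2 Model and preliminary results

Throughout, $r\ge3$, except in Example 5.6. Let $S$ be the unit sphere of $\mathbb R^r$, $\sigma$ the uniform probability on $S$, and $\Theta$ a random vector with law $\sigma$. We write $\theta(v,w)\in[0,\pi]$ for the angle between $v$ and $w$.

**Definition 2.1.** A *field* is a family $X=(X_v)_{v\in S}$ of random variables with continuous distribution functions $F_v$. We put $U_v=F_v(X_v)$. With $X'$ an independent copy, Kendall's tau and the lower tail dependence coefficient are
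$$\tau(X_v,X_w)=E\big[\operatorname{sign}(X_v-X_v')\operatorname{sign}(X_w-X_w')\big],\qquad \lambda(X_v,X_w)=\lim_{p\to0}\frac{P(U_v\le p,\,U_w\le p)}{p},$$
provided the limit exists.

We think of $v$ as a vector of factor loadings and of $\{U_v\le p\}$ as a default. The definition itself imposes no factor structure.

**Definition 2.2.** An *elliptical field* is $X^E_v=R\langle v,\Theta\rangle$, where $R>0$ is independent of $\Theta$. Its uniform scores are denoted by $U_v^E$.

The vector $(X^E_{v_1},\dots,X^E_{v_k})$ is elliptical with correlations $\langle v_i,v_j\rangle$. Let $R_2$ be the length of the projection of $R\Theta$ on a fixed plane. Polar coordinates give, for $q>0$,
$$P(X_v^E<-q,\,X_w^E<-q)=\frac1\pi\int_{\theta(v,w)/2}^{\pi/2}P(R_2\cos a>q)\,da. \tag{2.1}$$

For $\alpha>0$ let $\nu_\alpha$ be the rotation invariant measure on $\mathbb R^r\setminus\{0\}$ with $\nu_\alpha(|y|>s)=s^{-\alpha}/E\langle v,\Theta\rangle_+^\alpha$. If $R$ has a regularly varying tail with index $\alpha$, then $P(U^E_{v_j}\le x_jp,\ j\le k)/p$ converges as $p\to0$ to the *elliptical tail copula*
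$$\Lambda_\alpha(x;v)=\nu_\alpha\big(\langle y,v_j\rangle>x_j^{-1/\alpha},\ j\le k\big)=\frac{E\min_j x_j\langle v_j,\Theta\rangle_+^\alpha}{E\langle v_1,\Theta\rangle_+^\alpha}, \tag{2.2}$$
see [8, 10]. In particular, the tail dependence coefficient at angle $\theta$ is
$$\lambda_\alpha(\theta)=\int_{\theta/2}^{\pi/2}\cos^\alpha a\,da\Big/\int_0^{\pi/2}\cos^\alpha a\,da. \tag{2.3}$$

We study fields that satisfy at least one of the following conditions.

**(K)** $\tau(X_v,X_w)=\frac2\pi\arcsin\langle v,w\rangle=1-\frac2\pi\theta(v,w)$ for all $v,w\in S$.

**(L)** $X_v=\langle v,Y\rangle$ for a random vector $Y$ which gives no mass to hyperplanes.

Elliptical fields satisfy both, by [12]. Condition (K) and equation (2.3) are the calibration formulas of [11].

**Definition 2.3.** A function $\lambda:[0,\pi]\to[0,1]$ is *admissible* if it is Lipschitz and $\lambda(\pi/2)<1/2$.

Every $\lambda_\alpha$ is admissible. The inequality excludes only a boundary case. Indeed, under (K) or (L) the events $\{U_w\le p\}$ and $\{U_{-w}\le p\}$ are a.s. disjoint for $p<1/2$. Hence a tail dependence coefficient which depends only on the angle is at most $1/2$ at $\pi/2$.

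**Lemma 2.4.** *Let $U_1,U_2$ be uniform on $[0,1]$ with Kendall's tau $\tau$. Then*

*(1) $E|U_1-U_2|\le\sqrt{1-\tau}$;*

*(2) $P(\{U_1\le u\}\triangle\{U_2\le u\})\le4\,(E|U_1\wedge p-U_2\wedge p|)^{1/2}$ for $0<u\le p\le1$.*

*Proof.* Let $d(u)=P(U_1\le u<U_2)=P(U_2\le u<U_1)$. Two independent copies are discordant with probability $(1-\tau)/2\ge2d(u)^2$, and $E|U_1-U_2|=2\int_0^1 d(u)\,du$. This gives (1). For (2), optimize $d(u)\le\eta+E|U_1\wedge p-U_2\wedge p|/\eta$ over $\eta>0$. □

Under (K) the map $v\mapsto U_v$ is therefore continuous in $L^1$, and we use a jointly measurable version.

## 3 Kendall's tau and linear structure

In this section $x,y,z$ denote points of the probability space $(\Omega,P)$, which we call scenarios. We first attach a direction to each pair of scenarios.

**Lemma 3.1.** *Assume (K). There is a measurable map $e:\Omega^2\to S$, with $e(y,x)=-e(x,y)$ a.e., such that:*

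*(1) $P\otimes P(\langle e,v\rangle=0)=0$ for every $v\in S$;*

*(2) for every $v\in S$, $\operatorname{sign}(U_v(x)-U_v(y))=\operatorname{sign}\langle e(x,y),v\rangle$ for a.e. $(x,y)$;*

*(3) for a.e. $(x,y,z)$ there are $a,b,c\ge0$, not all zero, with*
$$a\,e(x,y)+b\,e(y,z)+c\,e(z,x)=0. \tag{3.1}$$

*Proof.* Put $s(v)=\operatorname{sign}(U_v(x)-U_v(y))$, $m=\int s(v)v\,\sigma(dv)$ and $\kappa=\int|v_1|\,\sigma(dv)$. Then $|m|\le\kappa$, with equality only if $s=\operatorname{sign}\langle m,\cdot\rangle$ a.e. By (K), $s$ has the same second moments as $\operatorname{sign}\langle\Theta,\cdot\rangle$, for which $|m|=\kappa$. Hence $E|m|^2=\kappa^2$ and $|m|=\kappa$ a.s. With $e=m/\kappa$, statement (2) holds for a.e. $v$.

Suppose that $\langle e,u\rangle=0$ has probability $\gamma>0$. Draw $v,w$ independently and uniformly from a small cap centred at $u$. Then $s(v)\ne s(w)$ with probability at least $\gamma/2$. This contradicts $P\otimes P(s(v)\ne s(w))=\theta(v,w)/\pi$, so (1) holds. Both sides of (2) are now continuous in probability as functions of $v$, so (2) holds for every $v$.

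No $v$ satisfies $U_v(x)>U_v(y)>U_v(z)>U_v(x)$. Hence the open set of those $v$ which have a positive inner product with all three vectors in (3.1) is null, and therefore empty. By separation, the convex hull of the three vectors contains $0$. □

Next we recover points from these directions, by the spatial argument behind Desargues' theorem. Some scenarios may be infinitely larger than others, as in the compactified configuration spaces of Sinha [15]. For this reason the conclusion is an approximation.

**Proposition 3.2.** *Assume (K). On an extension of the probability space there are fields satisfying (L) whose uniform scores $U_v^n$ satisfy $\sup_{v}E|U^n_v-U_v|\to0$.*

*Proof. Step 1: atoms.* If $e(y,x)\ne e(y,z)$, then $c>0$ in (3.1), and so
$$e(x,z)\in\operatorname{span}\{e(y,x),e(y,z)\}. \tag{3.2}$$
Fix $y$ such that this implication holds for a.e. $(x,z)$, and let $N$ be any two-dimensional subspace. Since $r\ge3$, Lemma 3.1 (1) shows that $e(x,z)\notin N$ a.e. By (3.2), $e(y,\cdot)$ is therefore a.e. constant on $\{x:e(y,x)\in N\}$. Thus the law of $e(y,\cdot)$ has at most one atom, and its non-atomic part gives no mass to any two-dimensional subspace.

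Let $\beta(y)\ge0$ be the mass of the atom and $d(y)$ its position. Put $B_y=\{x:e(y,x)=d(y)\}$, with $B_y=\emptyset$ if $\beta(y)=0$. These objects are measurable, since $x\in B_y$ means $P(e(y,\cdot)=e(y,x))>0$.

*Step 2: layers.* Two facts hold for a.e. $(y,z)$.

(a) If $z\notin B_y$, then $B_y\subset B_z$ up to a null set. Indeed, for a.e. $x\in B_y$, (3.2) puts $e(z,x)$ in the fixed subspace spanned by $d(y)$ and $e(y,z)$. Now apply Step 1 to $z$.

(b) We cannot have both $z\in B_y$ and $y\in B_z$. Otherwise, for some $z$, a set of $y$ of positive probability has $\beta(y)>0$ and $d(y)=-d(z)$. Then the law of $e$ has an atom, contrary to Lemma 3.1 (1).

Call $\Omega_\gamma=\{\beta=\gamma\}$ a *layer* if it has positive probability. Almost every pair with $\beta(y)=\beta(z)$ lies in a layer. By (a) and (b), the sets $B_y$ and $B_z$ are nested for a.e. pair. So for a.e. $y$ in a layer, $B_y$ equals one fixed set $B$ up to a null set, and (b) gives $P(B\cap\Omega_\gamma)=0$. If $\beta(z)<\beta(y)$, then (a) gives $z\in B_y$, and (b) gives $y\notin B_z$. Altogether, for a.e. $(y,z)$,
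$$z\in B_y\iff\beta(z)<\beta(y). \tag{3.3}$$

*Step 3: coordinates on a layer.* Fix a layer $\Omega_\gamma$. By Step 1 and (3.3), for a.e. $x\in\Omega_\gamma$ the law of $e(x,\cdot)$ on $\Omega_\gamma$ gives no mass to two-dimensional subspaces.

Consider the relation $a\,e(o,x)+b\,e(x,y)+c\,e(y,o)=0$ for a.e. $x,y\in\Omega_\gamma$ and a.e. $o$ with $\beta(o)\le\gamma$. The vector $e(x,y)$ is parallel to neither of the other two, so $a,c>0$. If $b=0$, then $e(o,x)=e(o,y)$. Outside a null set this forces $x,y\in B_o$, contrary to (3.3). Hence $a,b,c>0$, and the three directions are the oriented sides of a non-degenerate triangle.

Choose $o'\in\Omega_\gamma$, and choose $o\in\{\beta<\gamma\}$ if $\gamma>0$ and $o\in\Omega_0$ if $\gamma=0$. By Fubini's theorem we can do this so that all the preceding statements hold for a.e. choice of the remaining scenarios. Put $Z_0=e(o',o)$. For $x\in\Omega_\gamma$, the triangle of $(o,o',x)$ gives a unique point $Z(x)$ such that $Z(x)$ is a positive multiple of $e(x,o)$ and $Z(x)-Z_0$ is a positive multiple of $e(x,o')$.

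For a.e. $x,y\in\Omega_\gamma$ the vectors $e(o',o),e(o',x),e(o',y)$ are linearly independent. Therefore the planes
$$\operatorname{span}\{Z(x),Z(y)\}\quad\text{and}\quad\operatorname{span}\{Z(x)-Z_0,\,Z(y)-Z_0\}$$
are distinct. Both contain $e(x,y)$ and the non-zero vector $Z(x)-Z(y)$, so these two vectors are parallel. The relation $b\,e(x,y)=a\,e(x,o)-c\,e(y,o)$ shows that they have the same orientation. If $\gamma>0$, then $Z(x)$ is moreover a positive multiple of $d(x)$.

*Step 4: approximation.* Outside the layers we have $\beta>0$ a.s., and there we put $Z=d$. Let $G$ be an independent standard normal vector and $Y_n=n^\beta Z+G/n$. Then $Y_n$ has a density. Let $e_n$ be the direction of the difference of two independent copies of $Y_n$. By (3.3) and Step 3, $e_n\to e$ a.s.

A uniform score is the conditional probability of exceeding an independent copy. So the scores $U_v^n$ of $\langle v,Y_n\rangle$ satisfy
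$$E|U_v^n-U_v|\le P(|e_n-e|>\varepsilon)+P(|\langle e,v\rangle|\le\varepsilon).$$
By Lemma 3.1 (1) and compactness of $S$, the last term tends to $0$ with $\varepsilon$, uniformly in $v$. □

Let $\mu_n$ be a finite measure on $\mathbb R^r$ with total mass greater than $2$ which vanishes on hyperplanes. For $0<x\le1$ we write $H_n(v,x)$ for the half-space $\{y:\langle y,v\rangle>t\}$ of $\mu_n$-mass $x$, with the smallest such $t$.

**Corollary 3.3.** *Assume (K) or (L), and let $p_n\in(0,1/2)$. There are measures $\mu_n$ as above such that, for all $k$, $v_j\in S$ and $x_j\in(0,1]$,*
$$\frac1{p_n}P(U_{v_j}\le x_jp_n,\ j\le k)-\mu_n\Big(\bigcap_{j\le k}H_n(v_j,x_j)\Big)\to0 .$$

*Proof.* Under (L), take the law of $-Y$ divided by $p_n$. Under (K), do the same with an approximating field for which $\sup_vE|U_v^n-U_v|=o(p_n^2)$, and use Lemma 2.4 (2). □

## 4 Half-spaces of equal mass

Let $\overline{\mathbb R}{}^r$ be the compactification of $\mathbb R^r$ by a sphere of directions at infinity. A point with $|y|>1$ can be written as $y=\xi/s$ with $\xi\in S$ and $0\le s<1$, where $s=0$ corresponds to infinity. We read $\langle y,v\rangle>t$ as $\langle\xi,v\rangle>st$, and put
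$$\operatorname{cap}(y)=\{v\in S:\langle y,v\rangle>1\}.$$
A *cap measure* is a Borel measure $\nu$ on $\{1<|y|\le\infty\}$ with $\int\sigma(\operatorname{cap}(y))\,\nu(dy)<\infty$. Its *pair function* is $(v,w)\mapsto\nu(v,w\in\operatorname{cap}(y))$.

**Lemma 4.1.** *Two cap measures whose pair functions agree $\sigma\otimes\sigma$-a.e. are equal.*

*Proof.* For a.e. $v$ both measures are finite on $W_v=\{y:v\in\operatorname{cap}(y)\}$. Let $u\perp v$ be a unit vector and $v_a=v\cos a+u\sin a$. For $y=\xi/s\in W_v$, the cap meets this great circle in an arc $\{v_a:-a_-<a<a_+\}$ of length at most $\pi$. For $a,b>0$ with $a+b<\pi$,
$$v_{-a},v_b\in\operatorname{cap}(y)\iff y\in W_v,\ a_->a,\ a_+>b .$$
Hence, for a.e. $(v,u)$, the two measures on $W_v$ have the same image under $(a_-,a_+)$. The arc determines $(\langle\xi,u\rangle,s)/\langle\xi,v\rangle$. So for a.e. $v$ the images under the injective map
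$$y\mapsto(\xi-\langle\xi,v\rangle v,\ s)/\langle\xi,v\rangle\in v^\perp\times\mathbb R$$
have Fourier transforms which agree on a dense set. Thus the measures agree on $W_v$. Countably many such sets $W_v$ cover $\{|y|>1\}$. □

The idea of the next lemma is easiest to see when $t$ is the support function of a smooth convex body. At a boundary point $v$, the set $\{v:\langle y,v\rangle>t(v)\}$ has normal $y-\nabla t(v)$. The normals at two boundary points $v,w$ are therefore coplanar with $\nabla t(v)-\nabla t(w)$. Averaging over $y$ turns this into a linear equation for $t$ whose coefficients involve only the pair function. Differentiating the mass cut off by a moving plane goes back to Dupin's theory of floating bodies. We carry out the argument without any smoothness of $t$.

Let $\mathcal A$ be the complete separable space of measurable subsets of $S$, modulo null sets, with the metric $\sigma(A\triangle A')$. We fix a jointly measurable version of $1_A(v)$.

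**Lemma 4.2.** *Let $\lambda$ be Lipschitz and not affine on $[0,\pi]$, with $\lambda(0)=1$. Let $Q$ be a $\sigma$-finite measure on $\overline{\mathbb R}{}^r\times\mathcal A$ such that*
$$Q(v\in A)=1,\qquad Q(v,w\in A)=\lambda(\theta(v,w))\qquad\text{for a.e. }v,w. \tag{4.1}$$
*Let $t$ be a bounded measurable function on $S$. Suppose that for $Q$-a.e. $(y,A)$, either $A$ is a hemisphere, or $y$ is finite and*
$$\langle y,v\rangle\ge t(v)\ \text{ a.e. on }A,\qquad\langle y,v\rangle\le t(v)\ \text{ a.e. off }A. \tag{4.2}$$
*Then $t(v)=c+\langle z,v\rangle$ a.e., for some $c\in\mathbb R$ and $z\in\mathbb R^r$.*

*Proof.* Put $a(x)=1_A(x/|x|)$, $t(x)=|x|\,t(x/|x|)$ and $F(x,x')=\lambda(\theta(x,x'))$. Let $O=\{1<|x|<2\}$.

*Step 1: derivatives of $a$.* By (4.1) there is a constant $c_0$ such that
$$\int|a(x+h)-a(x)|\,dQ\le c_0|h|\quad\text{for a.e. }x\in O. \tag{4.3}$$
This holds for a.e. $h\in\mathbb R^r$ with $|h|<1/2$, and hence for every such $h$ by continuity of translations in $L^1(dx\otimes Q)$. Let $\Delta_j^h$ denote the increment over a real step $h$ in the $j$-th coordinate, and put
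$$D^h_j\psi=\frac1h\int_O\psi\,\Delta_j^ha\,dx .$$
By (4.3), $D_j^h:L^1(O)\to L^1(Q)$ has norm at most $c_0$. For $\psi\in C_c^\infty(O)$, $D_j^h\psi$ converges to $D_j\psi=-\int a\,\partial_j\psi\,dx$ as $h\to0$. The convergence is pointwise and dominated by a multiple of $\sigma(A)\in L^1(Q)$. Consequently $D_j^h\psi$ has a limit $D_j\psi$ in $L^1(Q)$ for every $\psi\in L^1(O)$, and $\|D_j\|\le c_0$.

*Step 2: a pointwise identity.* Let $\epsilon_{ijk}$ be the alternating symbol, with all indices summed over $\{1,2,3\}$. We claim that for $\varphi,\chi\in C^\infty_c(O)$,
$$\sum\epsilon_{ijk}\big[D_i\chi\,D_j(t\,\partial_k\varphi)+D_i\varphi\,D_j(t\,\partial_k\chi)\big]=0\qquad Q\text{-a.e.} \tag{4.4}$$

If $A$ is a hemisphere with pole $\xi$, then $D_j\psi=\xi_j\int_{\xi^\perp}\psi$ for smooth $\psi$. By continuity, $\xi_iD_j\psi=\xi_jD_i\psi$ a.e. on the set of hemispheres, for each $\psi\in L^1(O)$. So both sums in (4.4) vanish there.

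Now assume (4.2) and put $f(x)=\langle y,x\rangle-t(x)$. Where $\Delta_j^ha\ne0$, the function $f$ changes sign weakly over the step, so $|f|\le|\Delta_j^hf|\le|y||h|+|\Delta^h_jt|$. For $\psi\in C_c^\infty(O)$ this gives
$$|D_j^h(\psi f)|\le\|\psi\|_\infty\Big(|y|\int_O|\Delta_j^ha|\,dx+\frac1{|h|}\int_O|\Delta_j^ht|\,|\Delta_j^ha|\,dx\Big).$$
The first term tends to $0$ for each $(y,A)$. By (4.3), the $Q$-integral of the second is at most $c_0\int_O|\Delta_j^ht|\,dx$, which tends to $0$. Therefore $D_j(t\psi)=-\int a\,\partial_j(\psi\langle y,\cdot\rangle)\,dx$ a.e. In particular,
$$D_j(t\,\partial_k\varphi)=y_jD_k\varphi-\int a\,\langle y,x\rangle\,\partial_j\partial_k\varphi\,dx .$$
The last integral is symmetric in $j,k$. So the first sum in (4.4) equals $\sum\epsilon_{ijk}D_i\chi\,y_j\,D_k\varphi$, which changes sign when $\varphi$ and $\chi$ are exchanged. This proves (4.4).

*Step 3: a linear equation for $t$.* The variable $D_i\chi$ is bounded, and
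$$m_i^\chi(x):=\int a(x)D_i\chi\,dQ=-\int F(x,x')\,\partial_i\chi(x')\,dx'$$
is a Lipschitz function on $O$. Hence $\int D_i\chi\,D_j\psi\,dQ=\int\psi\,\partial_jm_i^\chi\,dx$, first for smooth $\psi$ and then for all $\psi\in L^1(O)$. Integrating (4.4), we obtain
$$\sum\epsilon_{ijk}\int_Ot\,\big(\partial_k\varphi\,\partial_jm_i^\chi+\partial_k\chi\,\partial_jm_i^\varphi\big)\,dx=0. \tag{4.5}$$

This equation involves only $t$ and $\lambda$, and it holds in every orthonormal coordinate system. The functions in $L^2(\sigma)$ which satisfy it for all $\varphi,\chi$ and in all such systems form a closed subspace $\mathcal T$, invariant under the orthogonal group. The spaces of spherical harmonics are irreducible and pairwise inequivalent. So if $t$ has a non-zero component of degree $l$, then $\mathcal T$ contains all harmonics of degree $l$. It remains to exclude this for $l\ge2$.

*Step 4: smooth solutions.* Let $T\in\mathcal T$ be smooth, extended in the same way as $t$. In (4.5) write $T\partial_k\varphi=\partial_k(T\varphi)-\varphi\,\partial_kT$, and similarly for $\chi$. The exact derivatives contribute nothing, by antisymmetry in $j,k$. What remains is
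$$\sum\epsilon_{ijk}\big(\partial_kT(x)-\partial_kT(x')\big)\frac{\partial^2F}{\partial x_j\,\partial x_i'}=0$$
in the sense of distributions on $O\times O$.

Where $x,x'$ are linearly independent, $\theta$ is a smooth submersion and its two gradients span the plane of $x,x'$. Its mixed Hessian is $-1/(|x||x'|\sin\theta)$ times the projection on the orthogonal complement of that plane. This matrix is symmetric, so the term with $\lambda'$ drops out, and
$$\lambda''(\theta(x,x'))\,\det\big(\nabla T(x)-\nabla T(x'),\,x,\,x'\big)=0,$$
where the determinant uses the first three coordinates. As $\lambda$ is not affine, the support of the distribution $\lambda''$ contains some $\theta_0\in(0,\pi)$. The determinant vanishes whenever $\theta(x,x')=\theta_0$. In particular, on the unit circle of the $(x_1,x_2)$-plane, the function $\partial_3T$ has period $\theta_0$ in the polar angle $\phi$.

For any homogeneous polynomial $q(x_1,x_2)$ of degree $l-1$, the polynomial
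$$\sum_{n\ge0}\frac{(-1)^nx_3^{2n+1}}{(2n+1)!}\,(\partial_1^2+\partial_2^2)^nq$$
is harmonic and homogeneous of degree $l$. The corresponding $T$ has $\partial_3T=q$ on that circle. For $l\ge2$ we can choose $q=\cos\phi$ on the circle if $l$ is even, and $q=\cos2\phi$ if $l$ is odd. Neither function has a period in $(0,\pi)$. So $t$ has components of degrees $0$ and $1$ only. □

**Proposition 4.3.** *Let $\mu_n$ be finite measures on $\mathbb R^r$, $r\ge3$, which have total mass greater than $2$ and vanish on hyperplanes. Suppose that for an admissible $\lambda$,*
$$\mu_n\big(H_n(v,1)\cap H_n(w,1)\big)\to\lambda(\theta(v,w))\quad\text{for all }v,w\in S. \tag{4.6}$$
*Then there is a unique cap measure $\nu$ with pair function $\lambda(\theta(v,w))$. It is rotation invariant and has positive mass at finite points. The function $g(s)=\nu(\langle y,v\rangle>s)$ is continuous on $[1,\infty)$, and $g(1)=1$. Moreover:*

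*(1) Every subsequence has a further subsequence along which the images $\mu_n'$ of $\mu_n$ under suitable maps $y\mapsto(y-z_n)/c_n$, $c_n>0$, satisfy $\mu_n'(B)\to\nu(B)$ for all Borel sets $B$ with $\inf_B|y|>1$ and $\nu(\partial B)=0$.*

*(2) For all $v_j\in S$ and $s_j\ge1$ with $g(s_j)>0$,*
$$\mu_n\Big(\bigcap_{j\le k}H_n(v_j,g(s_j))\Big)\to\nu\big(\langle y,v_j\rangle>s_j,\ j\le k\big).$$

*Proof.* Write $H_n(v)=H_n(v,1)=\{\langle y,v\rangle>t_n(v)\}$. Since the total mass exceeds $2$,
$$t_n(v)+t_n(-v)>0. \tag{4.7}$$
Thus $H_n(v)$ and $H_n(-v)$ are disjoint. We get $\lambda(0)=1$, $\lambda(\pi)=0$ and $\lambda(\theta)+\lambda(\pi-\theta)\le1$, with strict inequality near $\pi/2$. So $\lambda$ is not affine, and
$$m:=1-2\int\lambda(\theta(v,w))\,\sigma(dw)>0 .$$

*Step 1: location and scale.* Choose $\eta\in(0,\pi/4)$ such that $\lambda<1/2$ on $I=[\frac\pi2-2\eta,\frac\pi2-\eta]$. Let $N_v=\{u\in S:\theta(u,v)\in I\}$ and $\delta=\sigma(N_v)/4$. Consider the infimum of those $M>0$ for which $\sigma(|t_n-\langle z,\cdot\rangle|>M)\le\delta$ for some $z$. It is finite, and it is positive by (4.7). After translating and rescaling $\mu_n$ we may therefore assume that
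$$\sigma(|t_n|>2)\le\delta,\qquad\sigma\big(|t_n-\langle z,\cdot\rangle|>\tfrac12\big)>\delta\ \text{ for all }z\in\mathbb R^r. \tag{4.8}$$

Fix $v$. Call $u\in N_v$ good if $t_n(u)\le2$ and $\mu_n(H_n(v)\cap H_n(u))<1/2$. By (4.6) and (4.8), more than half of $N_v$ is good for large $n$. The map $u\mapsto u^*=2\langle u,v\rangle v-u$ preserves $N_v$ and $\sigma$, so some $u$ and $u^*$ are both good. Then $H_n(v)$ contains a point $y$ outside $H_n(u)\cup H_n(u^*)$, and
$$t_n(v)<\langle y,v\rangle=\frac{\langle y,u+u^*\rangle}{2\langle u,v\rangle}\le M:=\frac2{\sin\eta}.$$
Together with (4.7), this shows that for every $v$ we have $|t_n(v)|\le M$ for all large $n$.

*Step 2: a limit measure.* Put $A_n(y)=\{v:\langle y,v\rangle>t_n(v)\}$. Let $\Pi_n$ be the image of $\sigma(A_n(y))\,\mu_n(dy)$ under $y\mapsto(y,A_n(y))$. By Fubini's theorem it is a probability measure on $\overline{\mathbb R}{}^r\times\mathcal A$.

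Let $J_\varepsilon$ be the operator of averaging over caps of radius $\varepsilon$, and let $\gamma_\varepsilon$ be the measure of such a cap. If $c_1$ is the Lipschitz constant of $\lambda$, then (4.6) gives
$$\limsup_n\int\|1_{A_n(y)}-J_\varepsilon1_{A_n(y)}\|_{L^1(\sigma)}\,\mu_n(dy)\le2c_1\varepsilon .$$
The set $\{J_\varepsilon1_A:A\in\mathcal A\}$ is relatively compact in $L^1(\sigma)$, so $(\Pi_n)$ is tight. If $\sigma(A)<\gamma_\varepsilon/2$, then $\|1_A-J_\varepsilon1_A\|_{L^1(\sigma)}\ge\sigma(A)/2$. Hence $\limsup_n\Pi_n(\sigma(A)<\gamma_\varepsilon/2)\le4c_1\varepsilon$.

Starting from any subsequence, we may thus pass to a further one with $\Pi_n\to\Pi$ weakly and $\Pi(\sigma(A)=0)=0$. Put $Q=\Pi/\sigma(A)$. Testing against $\int_A\varphi\,d\sigma/\sigma(A)$ and $\int_A\varphi\,d\sigma\int_A\chi\,d\sigma/\sigma(A)$, for bounded $\varphi,\chi$, gives (4.1). It follows that
$$\int1_A(v)\,(1-2\sigma(A))\,dQ=m>0\quad\text{for a.e. }v. \tag{4.9}$$

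*Step 3: the thresholds.* Let $\Gamma$ be the set of points of the support of $\Pi$ with $\sigma(A)>0$. Every $(y,A)\in\Gamma$ is a limit of points $(y_n,A_n(y_n))$. With Step 1 this gives the following.

(i) If $y$ is infinite, then $A$ is the hemisphere $\operatorname{cap}(y)$.

(ii) If $y$ is finite, then $\langle y,\cdot\rangle\ge-M$ a.e. on $A$ and $\langle y,\cdot\rangle\le M$ a.e. off $A$.

(iii) If $(y',A')\in\Gamma$ and $y,y'$ are finite, then $\langle y,\cdot\rangle\ge\langle y',\cdot\rangle$ a.e. on $A\setminus A'$.

(iv) If $y$ is finite and $\varepsilon>0$, then $\sigma\{v\in A:t_n(v)>\langle y,v\rangle+\varepsilon\}\to0$.

By (i) and (4.9), $Q$ has positive mass at finite $y$. Take a countable dense set of finite points $(y_i,A_i)$ of $\Gamma$ and put
$$t(v)=\max\big(-M,\ \sup\{\langle y_i,v\rangle:v\notin A_i\}\big).$$
By (ii), $|t|\le M$ a.e. Every finite point of $\Gamma$ satisfies (4.2). The first inequality follows from (ii) and (iii). The second follows by approximating $(y,A)$ by points $(y_i,A_i)$ with $1_{A_i}\to1_A$ a.e. Lemma 4.2 now gives $t=c+\langle z,\cdot\rangle$.

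Suppose that $c\le0$. By (4.2) and (i), every point of $\Gamma$ with $\sigma(A)<1/2$ then has $y=z$. By (4.9), finitely many of these sets $A$ cover $S$ up to measure $\delta/4$. By (iv), $t_n\le\langle z,\cdot\rangle+\frac12$ outside a set of measure $\delta/2$ for large $n$. By (4.7), $|t_n-\langle z,\cdot\rangle|\le\frac12$ outside a set of measure $\delta$. This contradicts (4.8), so $c>0$.

Apply the fixed map $y\mapsto(y-z)/c$. Then $t=1$, and on $\Gamma$ we have $|y|>1$ and $A=\operatorname{cap}(y)$. The $y$-marginal $\nu$ of $Q$ is a cap measure with pair function $\lambda(\theta)$ a.e. By Lemma 4.1 it is the only one, and so it equals all its rotations. By rotation invariance and dominated convergence, its pair function and $g$ are continuous. In particular, the pair function equals $\lambda(\theta)$ everywhere, and $g(1)=1$.

*Step 4: convergence.* By rotation invariance there is a finite $\rho>1$ such that $\Gamma$ contains $(y,\operatorname{cap}(y))$ for all $|y|=\rho$. Finitely many of the open sets $\{v:1<\langle y,v\rangle<1+\varepsilon\}$, $|y|=\rho$, cover $S$. So (iv) gives $\sigma(t_n>1+2\varepsilon)\to0$. Hence there is $\kappa>0$ such that $\sigma(A_n(y))\ge\kappa$ and $\sigma(\operatorname{cap}(y))\ge\kappa$ for all $|y|\ge1+3\varepsilon$ and all large $n$. For $B\subset\{|y|\ge1+3\varepsilon\}$ with $\nu(\partial B)=0$ we obtain
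$$\mu_n(B)=\int\frac{1_B(y)}{\max(\sigma(A),\kappa)}\,d\Pi_n\to\nu(B).$$
This is (1).

The half-spaces $\{\langle y,v\rangle>s\}$, $s>1$, have $\nu$-null boundaries by rotation invariance. Half-spaces with the same normal are nested, so
$$\mu_n\big(H_n(v,g(s))\,\triangle\,\{\langle y,v\rangle>s\}\big)=|g(s)-\mu_n(\langle y,v\rangle>s)|\to0 .$$
This proves (2) along the subsequence when all $s_j>1$. The case $s_j=1$ follows from the continuity of $g$. The left-hand side of (2) is unaffected by translation and scaling, and the limit does not depend on the subsequence. So (2) holds for the whole sequence. □

## 5 Joint extremes

We begin with a fixed default level.

**Theorem 5.1.** *Let $r\ge3$, let $X$ satisfy (K) or (L), and let $X^E$ be an elliptical field. Suppose that for one $p\in(0,1/2)$,*
$$P(U_v\le p,\,U_w\le p)=P(U^E_v\le p,\,U^E_w\le p)\quad\text{for all }v,w\in S.$$
*Then for all $k$ and $v_1,\dots,v_k\in S$, the copulas of $(X_{v_j})_{j\le k}$ and $(X^E_{v_j})_{j\le k}$ agree on $[0,p]^k$.*

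*Proof.* Choose $q>0$ with $P(X^E_v<-q)=p$. Let $\nu^E$ be the law of $R\Theta/q$, restricted to $\{|y|>1\}$ and divided by $p$. Its pair function $\lambda(\theta)$ is (2.1) divided by $p$. The integrand in (2.1) is bounded and non-increasing, is not identically zero, and tends to zero at $\pi/2$. So $\lambda$ is admissible.

Apply Corollary 3.3 with $p_n=p$, and then Proposition 4.3. By uniqueness $\nu=\nu^E$, so $g$ takes every value in $(0,1]$. For $x_j=g(s_j)>0$, Proposition 4.3 (2) gives
$$P(U_{v_j}\le x_jp,\ j\le k)=p\,\nu^E(\langle y,v_j\rangle>s_j,\ j\le k)=P(U^E_{v_j}\le x_jp,\ j\le k).\qquad\square$$

Our main result needs no elliptical model to compare with.

**Theorem 5.2.** *Let $r\ge3$ and let $X$ satisfy (K) or (L). Suppose that $\lambda(X_v,X_w)$ exists for all $v,w\in S$ and equals $\lambda(\theta(v,w))$, where $\lambda$ is Lipschitz and $\lambda(\pi/2)<1/2$. Then there is $\alpha\in(0,\infty)$ such that $\lambda=\lambda_\alpha$ and*
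$$\lim_{p\to0}\frac1pP(U_{v_1}\le x_1p,\dots,U_{v_k}\le x_kp)=\Lambda_\alpha(x;v)$$
*for all $k$, all $v_j\in S$ and all $x_j>0$.*

*Proof.* Let $p_n\to0$. Corollary 3.3 and Proposition 4.3 give a cap measure $\nu$ which depends only on $\lambda$. Let $s\ge1$ with $g(s)>0$. By Proposition 4.3 (2) and the definition of tail dependence,
$$\nu(\langle y,v\rangle>s,\ \langle y,w\rangle>s)=\lim_n\frac1{p_n}P\big(U_v\le g(s)p_n,\ U_w\le g(s)p_n\big)=g(s)\,\lambda(\theta(v,w)).$$
So $B\mapsto\nu(sB)/g(s)$ is a cap measure with the same pair function as $\nu$. By Lemma 4.1,
$$\nu(sB)=g(s)\,\nu(B)\quad\text{for all Borel sets }B\subset\{|y|>1\}. \tag{5.1}$$

In particular $g(ss')=g(s)g(s')$ for $s'\ge1$. Since $g$ is continuous and non-increasing with $g(1)=1$, it follows that $g(s)=s^{-\alpha}$ for some $\alpha\in[0,\infty)$. We have $\alpha>0$ because $\nu$ has mass at finite points. By (5.1), $s^\alpha\nu(|y|>s)$ is constant. Hence $\nu$ is the restriction of $\nu_\alpha$ to $\{|y|>1\}$.

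Proposition 4.3 (2) and (2.2) now give the limit when all $x_j\le1$. The general case follows by rescaling $p$. □

Under (L) we can say more. We call $Y$ *spherically regularly varying* with index $\alpha$ if there is $b(p)\to\infty$ such that $P(Y\in b(p)B)/p\to\nu_\alpha(B)$ as $p\to0$, for all $\nu_\alpha$-continuity sets $B$ bounded away from $0$.

**Corollary 5.3.** *Let $Y$ be a random vector in $\mathbb R^r$, $r\ge3$, which gives no mass to hyperplanes. Then $Y$ is spherically regularly varying with some index $\alpha>0$ if and only if $\lambda(\langle v,Y\rangle,\langle w,Y\rangle)$ exists for all $v,w\in S$ and is an admissible function of $\theta(v,w)$.*

*Proof.* If $Y$ is spherically regularly varying, the convergence for half-spaces and their intersections gives $\lambda=\lambda_\alpha$.

Conversely, let $t_p(v)$ be the upper $p$-quantile of $\langle v,-Y\rangle$. Fix $u\in S$ and put
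$$b(p)=\tfrac12\big(t_p(u)+t_p(-u)\big),\qquad d_v(p)=t_p(v)-b(p).$$
By the proof of Theorem 5.2 and Proposition 4.3 (1), every sequence $p_n\to0$ has a subsequence along which
$$\frac{t_{xp_n}(v)-\langle z_n,v\rangle}{c_n}\to x^{-1/\alpha},\qquad0<x<1,\ v\in S. \tag{5.2}$$
Since the sequence was arbitrary, $b$ is regularly varying at $0$ with index $-1/\alpha$, and $d_v(p)-d_v(2p)=o(b(p))$. We sum the last relation over $p,2p,4p,\dots$, up to a small fixed level. Along these points $b$ decreases geometrically, so $d_v(p)=o(b(p))$.

Then (5.2) gives $c_n/b(p_n)\to1$ and $z_n/c_n\to0$. Proposition 4.3 (1) yields the required convergence for sets bounded away from the unit ball. Regular variation of $b$ extends it to sets bounded away from $0$. □

Applied to $\Sigma^{-1/2}Y$, the corollary covers any positive definite dispersion matrix $\Sigma$. The cosine of the angle is then the correlation of two portfolios. The Cramér–Wold theorems for regular variation (Basrak et al. [1], Boman and Lindskog [2]) allow general limit measures, but they assume that the tails of all portfolios are regularly varying on a common scale. Corollary 5.3 assumes nothing about these marginal tails.

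The following examples show that the conclusion of Theorem 5.2 fails without a rich set of loadings, without (K) or (L), and under (K) for $r=2$.

**Example 5.4.** Let $(Y_1,Y_2,Y_3)=R\Theta$ with $R$ regularly varying, and replace $Y_3$ by $|Y_3|\operatorname{sign}(Y_1Y_2)$. The signs remain pairwise independent and independent of the absolute values, so all bivariate distributions are unchanged. But the three components are never negative together, whereas $\Lambda_\alpha>0$ for three orthogonal loadings. □

**Example 5.5.** This construction is of the type studied in [16]. Draw $y$ from the normalized restriction of $\nu_\alpha$ to $\{|y|>1\}$, let $\zeta$ be independent and uniform on $[0,1]$, and put $X_v=\zeta+1_{\{v\notin\operatorname{cap}(y)\}}$. The bivariate tail copula is $\min(x_1,x_2)\,\lambda_\alpha(\theta)$. So all tail dependence coefficients are those of the elliptical model. The tail copula is not elliptical, because $\Lambda_\alpha$ is strictly increasing in $x_2$ for $0<\theta<\pi$. Thus Kendall's tau, although it measures the bulk of the distribution, carries information about the extremes which the tail dependence coefficients lack. □

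**Example 5.6.** Let $r=2$ and parametrize $S$ by an angle $\phi$. Let $h=\cos+\,\varepsilon\cos^3$, with $\varepsilon>0$ so small that $h'^2-hh''>0$. Put $X_\phi=R\,h(\phi-\Phi)$, where $R$ is Pareto with index $\alpha$ and $\Phi$ is independent and uniform.

The vector $(h,h')$ turns strictly monotonically, by half a turn over each interval of length $\pi$. So two translates of $h$ whose shifts differ modulo $\pi$ have a non-vanishing Wronskian, and their quotient takes each real value once per half period. Hence $X-X'$ is positive exactly on a half circle. Its centre is uniform, which gives (K).

The tail dependence coefficient is $\int_{\theta/2}^{\pi/2}h^\alpha\big/\int_0^{\pi/2}h^\alpha$. It is admissible. It is not of the form (2.3), since $h^\alpha$ is not a multiple of a power of the cosine. □

## 6 Application to credit risk

Consider $m$ credits with exposures $e_j\ge0$ and default probabilities $p_j$. Let $(U_1,\dots,U_m)$ be the uniform scores of their asset returns. We compare the true loss with the loss in an elliptical model with loadings $v_1,\dots,v_m$:
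$$\mathcal L=\sum_{j=1}^me_j1_{\{U_j\le p_j\}},\qquad\mathcal L^E=\sum_{j=1}^me_j1_{\{U^E_{v_j}\le p_j\}} .$$
A subset of $S$ is *$\delta$-dense* if every point of $S$ is within angle $\delta$ of it.

**Proposition 6.1.** *Fix $r\ge3$, an elliptical field, $p\in(0,1/2)$ and $\varepsilon>0$. There is $\delta>0$, independent of $m$, with the following property. Let $v_1,\dots,v_m$ be $\delta$-dense, and let $(U_1,\dots,U_m)$ have any copula such that for all $i,j$,*
$$\Big|\tau(U_i,U_j)-\tfrac2\pi\arcsin\langle v_i,v_j\rangle\Big|\le\delta,\qquad\big|P(U_i\le p,U_j\le p)-P(U^E_{v_i}\le p,U^E_{v_j}\le p)\big|\le\delta .$$
*Then the two models can be coupled so that $E|\mathcal L-\mathcal L^E|\le\varepsilon\sum_je_j$ for all exposures and all $p_j\le p$. In particular, their expected shortfalls at any level $q\in(0,1)$ differ by at most $\varepsilon\sum_je_j/(1-q)$.*

*Proof.* By Lemma 2.4 (2) it is enough to show the following. Every sequence of such models with $\delta_n\to0$ has a subsequence which admits couplings with $\max_jE|U_j\wedge p-U^E_{v_j}\wedge p|\to0$.

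Let $V\subset S$ be countable and dense. For $v\in V$ let $U_v^n$ be the score of a credit of the $n$-th model whose loading is nearest to $v$. Along a subsequence, $(U^n_v)_{v\in V}$ converges in law to some $(U_v)_{v\in V}$. Kendall's tau and the values of a copula are continuous under weak convergence of copulas. So the limit satisfies (K) and the hypothesis of Theorem 5.1 on $V$. By Lemma 2.4 (1) it extends by continuity in $L^1$ to a field on $S$ with the same properties. By Theorem 5.1, $(U_v\wedge p)$ and $(U^E_v\wedge p)$ have the same finite-dimensional distributions.

Let $w_1,\dots,w_k\in V$ be $\eta$-dense. Couple $(U^n_{w_i}\wedge p)_{i\le k}$ and $(U^E_{w_i}\wedge p)_{i\le k}$ so that their expected distance tends to $0$, and extend the coupling by conditional distributions. If $\theta(v_j,w_i)\le\eta$, then Lemma 2.4 (1) gives
$$E|U_j-U^n_{w_i}|\le\sqrt{\eta+2\delta_n},\qquad E|U^E_{v_j}-U^E_{w_i}|\le\sqrt\eta .$$
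As $\eta$ is arbitrary, the claim follows.

The last statement follows from the representation of the expected shortfall as $\min_c\{c+E(\mathcal L-c)_+/(1-q)\}$. □

In Proposition 6.1 the tolerance depends on $p$. Under (L), for instance for linear combinations of observable risk factors, it can be chosen independently of $p$, and the error is small relative to $p$.

**Proposition 6.2.** *Fix $r\ge3$, $\alpha>0$, $k\ge2$ and $\varepsilon>0$. There is $\delta>0$ with the following property. Let $X$ satisfy (L), let $p\in(0,1/2)$, and let $V\subset S$ be finite and $\delta$-dense. If*
$$\Big|\frac1pP(U_v\le p,U_w\le p)-\lambda_\alpha(\theta(v,w))\Big|\le\delta\quad\text{for all }v,w\in V,$$
*then for all $v_1,\dots,v_k\in S$ and $x\in(0,1]^k$,*
$$\Big|\frac1pP(U_{v_j}\le x_jp,\ j\le k)-\Lambda_\alpha(x;v)\Big|\le\varepsilon .$$

*Proof.* Otherwise there are counterexamples $(Y_n,p_n,V_n,v^n,x^n)$ with $\delta_n\to0$ and $v_j^n\to v_j$. Both terms in the conclusion are $1$-Lipschitz in each $x_j$. After halving $\varepsilon$ and passing to a subsequence, we may therefore take $x^n=x\in(0,1)^k$. Let $\mu_n$ be the law of $-Y_n$ divided by $p_n$, with $H_n(v)$ and $t_n(v)$ as before.

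For large $n$, every open hemisphere containing $v$ contains a point of $V_n$ within angle $2\delta_n$ of $v$. By separation and Carathéodory's theorem, $v=\sum_ia_iu_i$ with $a_i>0$ and at most $r$ such points $u_i$. The half-space $\{\langle y,v\rangle>\sum_ia_it_n(u_i)\}$ lies between the intersection and the union of the $H_n(u_i)$. These two sets differ in mass by $O(\delta_n)$. Since half-spaces with normal $v$ are nested, $\mu_n(H_n(v)\triangle H_n(u_1))=O(\delta_n)$. Hence (4.6) holds with $\lambda=\lambda_\alpha$.

Pass to the subsequence and the coordinates of Proposition 4.3 (1), where $\nu$ is the restriction of $\nu_\alpha$. Put $s_j=x_j^{-1/\alpha}>1$. For every $\eta>0$ and large $n$, the half-spaces $\{\langle y,v_j^n\rangle>s_j\}$ and $\{\langle y,v_j\rangle>s_j\}$ differ only inside
$$\{|y|\ge s_j,\ |\langle y,v_j\rangle-s_j|\le\eta|y|\},$$
whose $\nu_\alpha$-mass tends to $0$ with $\eta$. It follows that $\mu_n(\bigcap_jH_n(v_j^n,x_j))\to\Lambda_\alpha(x;v)$. Since $\Lambda_\alpha$ is continuous in $v$, this is a contradiction. □

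**Remark 6.3.** Both proofs use compactness and give no explicit value of $\delta$. The loadings must cover the whole sphere, including negative loadings. Proposition 6.1 allows a specific risk component only if it is small enough to respect the tolerance. It does not cover the factor model of [11], Section 6, with large specific parts. Example 5.4 shows that some restriction of this kind is necessary. □

## 7 Conclusions

We have examined what the pairwise calibration of an elliptical copula says about a distribution which is not assumed to be elliptical. For three or more factors, with all directions of loadings present, we have shown the following.

(1) The arcsine formula for Kendall's tau forces the model to be a limit of linear factor models (Proposition 3.2).

(2) Under (K) or (L), the only admissible relations between tail dependence and correlation are those of the elliptical model. They determine all multivariate tail copulas (Theorem 5.2). In this setting, an exact fit of the two sets of coefficients used in [11] implies that the fitted tail copulas are correct.

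(3) Under (K) or (L), agreement with an elliptical model in the pairwise default probabilities at one level $p<1/2$ implies agreement in all joint default probabilities at levels up to $p$ (Theorem 5.1).

(4) Approximate versions hold for finitely many sufficiently dense loadings (Section 6). Explicit rates remain open.
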